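\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,enumerate}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[breaklinks,colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\define}{\coloneqq}
\newcommand{\st}{\,:\,}
\newcommand{\T}{^\top}
\newcommand{\id}{\mathbb{I}}
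\newcommand{\SDF}{\mathrm{SDF}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\title[Replacing sequences of semidefinite programs by a single one]{Replacing adaptive sequences of\\ semidefinite programs by a single one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Many tasks in semidefinite optimization are handled by a sequence of
  semidefinite programs (SDPs), each built from the solutions of the earlier
  ones. An example is the search for an irreducible infeasible subsystem,
  for which Kellner, Pfetsch and Theobald asked whether one SDP is enough.

  We prove that one SDP is always enough. Every polynomial-time real-number
  algorithm with access to an exact SDP solver is simulated exactly by a
  single SDP of polynomial size, even if solutions are reused as
  coefficients. No regularity is assumed, and the input enters only through
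  the objective function. The construction preserves every block size
  $d\ge2$, whereas the statement is false for linear programs. In
  particular, polynomial-time Turing reducibility to semidefinite
  feasibility implies many-one reducibility. We then show that bisection can
  be removed as well. The exact level at which a nested family of linear
  matrix inequalities, polynomial in the level, becomes feasible is given by
  one SDP of polynomial size. This includes the quasiconvex generalized
  eigenvalue problem.
\end{abstract}

\maketitle

\section{Introduction}

For linear inequalities, the cause of an infeasibility can be located with
one call to a solver. By a theorem of Gleeson and Ryan~\cite{GR}, the support
of any vertex of the alternative polyhedron is an irreducible infeasible
subsystem (IIS), that is, an inclusionwise minimal infeasible set of
constraints. Kellner, Pfetsch and Theobald~\cite{KPT} showed that this breaks
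down for semidefinite block systems as soon as blocks of size~2 occur. They
noted that an IIS can still be found by a sequence of semidefinite programs
(SDPs), each depending on the previous answers, and they asked whether a
single SDP can do the same. Their uniqueness criterion and the null space
conditions of~\cite{HMPT} identify special situations in which it can.

The pattern behind this question is common. Facial reduction, rank reduction
and lexicographic optimization all solve an SDP, modify the data according to
the result, and repeat; see, e.g., \cite{BW,LMT}. Often the solution of one
program becomes a \emph{coefficient} of the next. Writing all stages down at
once then produces products of unknowns, and convexity is lost. Quasiconvex
problems, such as the generalized eigenvalue problem of control
theory~\cite{BEFB}, seem further still from a single SDP. Bisection reaches
their optimum only after infinitely many feasibility tests.

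This suggests two general questions. Can an adaptive sequence of SDPs compute
anything that one SDP of comparable size cannot? Is bisection necessary for
quasiconvex problems with semidefinite sublevel sets? We show that the answer
to both is no.

The closest earlier results rest on duality. Ramana's exact dual~\cite{Ram}
expresses the infeasibility of one system as the feasibility of another.
Tarasov and Vyalyi~\cite{TV} used it to compare two numbers given by
arithmetic circuits without branching. Bodirsky, Loho and Skomra~\cite{BLS}
combined a primal and a dual program to define doubly exponential constants,
and Meiburg~\cite{Mei} showed that strict and non-strict feasibility are
many-one equivalent. De Oliveira Oliveira and Pudl\'ak~\cite{OP} merged
circuits of monotone linear programs into one program; there the inputs of a
gate do not enter its constraint matrix. Dualization alone does not handle a
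long adaptive sequence. It copies everything constructed so far, so the size
grows exponentially with the number of stages. On the quasiconvex side, a
single ratio is removed by the Charnes--Cooper transformation~\cite{CC}. For
several ratios and for generalized eigenvalues, the methods known to us are
iterative~\cite{BE,NN}.

Section~\ref{sec:exact} provides the form of exact duality that we need. In
Section~\ref{sec:composition} we prove the first main result,
Theorem~\ref{thm:main}. For every computation composed of arithmetic
operations, comparisons and SDP solves, there is a fixed spectrahedron of
polynomial size with the following property. The real input determines a
linear objective function, and every optimal solution contains the exact
output. The proof stores each intermediate number as an extreme ray of the
cone of positive semidefinite $2\times2$ matrices. In this form the number
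can serve as a coefficient any number of times, at constant cost per use.
Block sizes $d\ge2$ are preserved, so the theorem also holds within
second-order cone programming. For linear programs it fails by an exponential
margin, see Example~\ref{ex:lp}.

Section~\ref{sec:consequences} contains the answer to the question
of~\cite{KPT}, a machine characterization of the problems that reduce to
semidefinite feasibility, and the fact that every semialgebraic map defined
over $\mathbb{Q}$ is the solution map of an SDP. The second main result,
Theorem~\ref{thm:threshold}, is proved in Section~\ref{sec:thresholds}. It
replaces bisection by polynomially many SDPs that give the exact optimum,
whether or not it is attained, and hence by a single SDP. These theorems
concern what SDPs can express. They do not provide a faster method for solving
SDPs, and we return to this point in Section~\ref{sec:perspectives}.

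\section{Block Systems and Exact Alternatives}
\label{sec:exact}

We write $\sym^n$ for the real symmetric $n\times n$ matrices, $\sym^n_+$ for
the positive semidefinite (psd) ones, and $\id$ for the identity. Further,
$A\bullet B\define\tr(AB)$ and $[n]\define\{1,\dots,n\}$. The dual of a
convex cone $C$ is $C^*\define\{g\st g\T z\ge0 \text{ for all } z\in C\}$, so
that $C^{**}$ is the closure $\overline{C}$.

A \emph{system} is a finite list of linear matrix inequalities (LMIs) in real
variables, called its \emph{blocks}. A linear equation counts as two blocks
of order~1. The \emph{block size} of a system is the largest order of a
block. Block size~1 gives linear programming, and block size~2 is equivalent
to second-order cone programming. As in~\cite{KPT}, we also write a system as
one block-diagonal LMI
\[
  A(y)\define A_0-\sum_{i=1}^m y_iA_i\succeq0 .
\]
A system \emph{describes} a set if this set is the projection of the solution
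set onto some of the variables. It is \emph{homogeneous} if it has no
constant terms.

\begin{definition}
  A \emph{parametric system} is a system whose coefficients, including the
  constant terms, are affine functions with integer coefficients of a
  parameter vector $a\in\R^N$. Its \emph{size} is the length of its binary
  description. A parametric system with a distinguished variable $x$
  \emph{determines} the number $b$ at $a$ if it is feasible at $a$ and all
  its solutions satisfy $x=b$.
\end{definition}

The following observation will be used twice.

\begin{lemma}\label{lem:kernel}
  If $-U\preceq W\preceq U$, then $\ker U\subseteq\ker W$.
\end{lemma}

\begin{proof}
  For $v\in\ker U$, the nonnegative numbers $v\T(U\pm W)v$ add up to zero.
  Hence $(U+W)v=0$, and so $Wv=0$.
\end{proof}

The next statement is Ramana's theorem~\cite{Ram}, except that we need to
keep the block size. The proof follows the usual derivation by facial
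reduction~\cite{RTW,Pat}. Only the description of the tangent spaces is
changed. A different treatment of second-order cones is given in~\cite{PT}.

\begin{proposition}\label{prop:dual}
  Given a homogeneous parametric system describing cones $C(a)$, one can
  construct in polynomial time a homogeneous parametric system of the same
  block size that describes $C(a)^*$ for every $a$.
\end{proposition}

\begin{proof}
  The dual of a coordinate projection of a cone is a coordinate section of
  its dual. We may therefore assume that $C=\{z\st H(z)\succeq0\}$ with
  $H(z)=\sum_i z_iH_i$. Let $\cE\subseteq\sym^n$ be the space of matrices
  with the block structure of $H$, and let $L\subseteq\cE$ be the image
  of~$H$. All symmetric matrices and orthogonal complements below are taken
  in $\cE$.

  For $U\succeq0$, let $\cT(U)$ consist of all sums
  \[
    \sum_{p,q}\big(E_{pq}W_{pq}+W_{pq}E_{qp}\big)
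    \qquad\text{with } -U\preceq W_{pq}\preceq U .
  \]
  Here $(p,q)$ runs over the pairs of indices in a common block, and $E_{pq}$
  is the matrix unit. Let $\Pi$ be the orthogonal projection onto $\ker U$.
  We need two facts.
  \begin{enumerate}[(i)]
  \item If $S\succeq0$ and $S\bullet U=0$, then $S\bullet V=0$ for all
    $V\in\cT(U)$. Indeed, $US=0$, and hence $W_{pq}S=0$ by
    Lemma~\ref{lem:kernel}.
  \item If $\Pi V\Pi=0$, then $V\in\cT(\mu U)$ for all large $\mu$. Indeed,
    $V=MU+UM\T$ for the block-diagonal matrix $M=\frac12(\id+\Pi)VU^+$, where
    $U^+$ is the pseudoinverse. We can thus take $W_{pq}=M_{pq}U$.
  \end{enumerate}
  A \emph{chain} of length $r$ consists of $U_0=0$ and matrices satisfying
  \[
    U_j\succeq0,\qquad V_j\in\cT(U_{j-1}),\qquad U_j+V_j\in L^\perp
    \qquad (j\in[r]).
  \]
  We claim that $g\in C^*$ if and only if there are a chain of length $n$ and
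  matrices $U$, $V$ with
  \begin{equation}\label{eq:dual}
    U\succeq0,\qquad V\in\cT(U_n),\qquad g_i=H_i\bullet(U+V)\ \text{ for all } i.
  \end{equation}
  These conditions form a parametric system of the required kind.

  Suppose they hold, and let $S=H(z)\succeq0$. By~(i) and induction,
  $S\bullet U_j=0$ for all $j$. Therefore $g\T z=S\bullet(U+V)=S\bullet U\ge0$.

  For the converse, we grow a chain, starting from length $0$. Given a chain
  of length $r$, let $\Pi$ project onto $\ker U_r$, and put
  $\cE_\Pi\define\{S\in\cE\st S=\Pi S\Pi\}$. Then
  $\cE_\Pi^\perp=\{V\st\Pi V\Pi=0\}$. We stop if $L\cap\cE_\Pi$ contains a
  matrix that is positive definite on $\ker U_r$. This holds trivially if
  $\Pi=0$. Otherwise, separation within $\cE_\Pi$ yields a nonzero psd matrix
  $Q\in\cE_\Pi$ that lies in $(L\cap\cE_\Pi)^\perp=L^\perp+\cE_\Pi^\perp$.
  Choose $V'\in\cE_\Pi^\perp$ with $Q+V'\in L^\perp$, and set
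  \[
    U_{r+1}\define Q+U_r,\qquad V_{r+1}\define V'-U_r .
  \]
  By~(ii), this extends the chain once its earlier members have been
  multiplied by a large positive number. The rank of $U_{r+1}$ exceeds that
  of $U_r$, so we stop after at most $n$ steps. Prepending zeros gives a
  chain of length exactly $n$.

  Now let $g\in C^*$. For the final $\Pi$, the program
  $\inf\{g\T z\st H(z)\in\cE_\Pi,\ H(z)\succeq0\}$ has value $0$ and a Slater
  point relative to $\cE_\Pi$. Strong duality provides a psd matrix
  $U\in\cE_\Pi$ and a multiplier $V\in\cE_\Pi^\perp$ with
  $g_i=H_i\bullet(U+V)$ for all $i$. Scaling the chain once more
  gives~\eqref{eq:dual}.
\end{proof}

\begin{corollary}\label{cor:determine}
  Fix $m$ and a block structure of block size $d$, and regard the entries of
  $A_0,\dots,A_m$ and of $c\in\R^m$ as parameters. One can construct in
  polynomial time parametric systems of block size $d$ with the following
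  properties.
  \begin{enumerate}[(a)]
  \item The first determines the number $\varphi(A)$, which is $1$ if
    $A(y)\succeq0$ is feasible and $0$ otherwise.
  \item If $A(y)\succeq0$ is feasible, then the second is feasible exactly
    when $\nu\define\sup\{c\T y\st A(y)\succeq0\}$ is finite.
  \item The third determines $\nu$ whenever $\nu$ is finite.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Let $C$ be the cone of all $(y_0,t)$ for which some $y$ satisfies
  \[
    y_0\ge0,\qquad y_0A_0-\sum_i y_iA_i\succeq0,\qquad t\le c\T y ,
  \]
  and let $C_0$ be its projection onto $y_0$. In the feasible case
  $C_0=C_0^*=[0,\infty)$. In the infeasible case $C_0=\{0\}$ and $C_0^*=\R$.
  So the conditions $x\in C_0$, $x-1\in C_0^*$, $x\le1$ give~(a).

  If $\nu$ is finite, then $c\T y\le0$ on all recession directions, and hence
  $\overline{C}=\{(y_0,t)\st y_0\ge0,\ t\le\nu y_0\}$. Thus $(x,-1)\in C^*$
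  means $x\ge\nu$, and $(1,x)\in C^{**}$ means $x\le\nu$. If $\nu=+\infty$,
  no $x$ satisfies the first of these conditions. So the first condition
  gives~(b), and both together give~(c). All the cones involved are described
  by Proposition~\ref{prop:dual}, applied at most twice.
\end{proof}

\section{Composition of Semidefinite Programs}
\label{sec:composition}

Let $\val(A,c)$ denote $\sup\{c\T y\st A(y)\succeq0\}$ if this is finite, and
$0$ otherwise.

\begin{definition}
  An \emph{SDP circuit} with input $a\in\R^N$ is a list of instructions that
  define numbers $b_1,\dots,b_T$. Here $b_i=a_i$ for $i\in[N]$, and every
  later $b_t$ is given by one of the following \emph{gates}:
  \begin{enumerate}[(a)]
  \item the constant $0$ or $1$, or the sum, difference or product of two
    earlier numbers;
  \item $\val(A,c)$, where the number of variables and the block structure
    are fixed, and every entry of $c$ and of the blocks of $A_0,\dots,A_m$ is
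    an earlier number.
  \end{enumerate}
  The circuit \emph{computes} the map $f\colon\R^N\to\R^M$ formed by $M$
  designated numbers of the list. Its size is the length of its description.
  Its block size is the largest one occurring in a gate.
\end{definition}

Optimal values suffice to obtain the other services of an exact solver.

\begin{lemma}\label{lem:derived}
  The following are computed by SDP circuits of polynomial size:
  \begin{enumerate}[(a)]
  \item comparisons, quotients and square roots, with block size at most $2$;
  \item $\varphi(A)$ and, in the feasible case, a solution of
    $A(y)\succeq0$, with block size at most $\max\{d,2\}$ if $A$ has block
    size $d$;
  \item the real roots of a nonzero univariate polynomial.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A gate that maximizes $t$ subject to $t\le1$ and $A(y)\succeq0$ returns
  $\varphi(A)$. Comparisons are a special case. Quotients and square roots
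  arise by maximizing $y$ subject to $by=b'$ and to $y^2\le b$, respectively.
  A nonempty spectrahedron has a unique point of least norm. Its squared norm
  $\rho$ is the minimum of $\sum_iw_i$ subject to $A(y)\succeq0$ and
  $y_i^2\le w_i$. Its $j$th coordinate is the maximum of $y_j$ after adding
  the constraint $\sum_iw_i\le\rho$.

  For~(c), let $K$ be the companion matrix and consider
  \[
    \max\{\tr(KX)\st X\succeq0,\ \tr X=1,\ KX=XK\T\}.
  \]
  Every real unit eigenvector $v$ of $K$ gives a feasible point $vv\T$.
  Conversely, write a feasible $X$ as $RR\T$ with $R$ of full column rank.
  Then $KR=RH$ for a symmetric $H$, which we may assume to be diagonal. So
  $\tr(KX)$ is a convex combination of real eigenvalues of $K$. The program
  is therefore feasible exactly if there is a real root, and its value is the
  largest one. We divide by the corresponding linear factor and repeat.
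\end{proof}

\begin{remark}\label{rem:machines}
  By an \emph{SDP algorithm} we mean a Blum--Shub--Smale machine over $\R$
  with constants $0$ and $1$ that may also evaluate $\val$ on data it has
  written down. A run of at most $T$ steps is simulated by an SDP circuit
  that can be constructed in time polynomial in $T$ and the input length.
  This is the standard simulation of machines by circuits with sign
  tests~\cite{BCSS}, with one additional SDP gate per step. If the calls have
  block size at most $d$, this gate has $T$ variables and $T$ blocks of order
  $\min\{d,T\}$. Smaller calls are padded with zeros, which does not change
  $\val$. We will therefore specify circuits by algorithms, using linear
  algebra and the operations of Lemma~\ref{lem:derived} freely.
\end{remark}

We represent a number $b\in\R$ by the following extreme ray of $\sym^2_+$:
\[
  \cR(b)\define\left\{\mu\begin{pmatrix}1&b\\ b&b^2\end{pmatrix}\st\mu\ge0\right\}.
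\]
The next two lemmas show how to produce this ray and how to use it.

\begin{lemma}\label{lem:ray}
  From a parametric system $\Gamma$ one can construct a homogeneous
  parametric system $\Gamma'$ of the same block size such that $\Gamma'$
  describes $\cR(b)$ at $a$ whenever $\Gamma$ determines $b$ at $a$. It
  consists of three homogenized copies of $\Gamma$ and a constant number of
  linear constraints.
\end{lemma}

\begin{proof}
  Multiply the constant terms of $\Gamma$ by a new variable $u\ge0$. The
  resulting system describes $\{(u,x)\st u\ge0,\ x=bu\}$. For $u>0$ this
  follows by scaling. For $u=0$ the zero vector is a solution. Moreover, any
  solution with $u=0$ can be added to a solution of $\Gamma$ to give another
  one, so it must have $x=0$.

  Differences of solutions of two such copies describe the line
  $\{(v,w)\st w=bv\}$. A third copy imposes $u\ge0$ and $v=bu$. Together they
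  say that
  $\left(\begin{smallmatrix}u&v\\ v&w\end{smallmatrix}\right)\in\cR(b)$.
\end{proof}

\begin{lemma}\label{lem:multiply}
  Consider the constraint
  \begin{equation}\label{eq:multiply}
    -U\preceq\begin{pmatrix}x&x'\\ x'&x''\end{pmatrix}\preceq U .
  \end{equation}
  \begin{enumerate}[(a)]
  \item If $U\in\cR(b)$, then \eqref{eq:multiply} implies $x'=bx$.
  \item Given finitely many triples of the form $(x,bx,b^2x)$, there is one
    $U\in\cR(b)$ for which all of them satisfy~\eqref{eq:multiply}.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For~(a), apply Lemma~\ref{lem:kernel} to $(b,-1)\T\in\ker U$. For~(b),
  choose $\mu$ at least as large as every $|x|$.
\end{proof}

The number $b$ does not appear in~\eqref{eq:multiply}, and all
multiplications by $b$ can share one matrix~$U$. Thus the system that
produces $b$ never has to be copied by later stages. This gives the first
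main result.

\begin{theorem}\label{thm:main}
  Let $d\ge2$, and let an SDP circuit of block size at most $d$ compute
  $f\colon\R^N\to\R^M$. One can construct in polynomial time a system
  $\Sigma$ with integer coefficients and block size at most $d$, whose
  variables include $U_1,\dots,U_N\in\sym^2$ and $z\in\R^M$, such that the
  following holds for every $a\in\R^N$. The SDP
  \begin{equation}\label{eq:single}
    \min\ \sum_{i=1}^N\begin{pmatrix}a_i^2&-a_i\\ -a_i&1\end{pmatrix}\bullet U_i
    \qquad\text{subject to }\Sigma
  \end{equation}
  attains the optimal value $0$, and every optimal solution satisfies
  $z=f(a)$.
\end{theorem}

\begin{proof}
  We first split every gate $\val(A,c)$ into simpler steps. Compute
  $\beta=\varphi(A)$. Compute the coefficients of the system in
  Corollary~\ref{cor:determine}(b) by arithmetic gates, and let $\gamma$ be
  the value of $\varphi$ on that system. Then $\beta\gamma=1$ if the given
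  SDP has a finite value, and $\beta\gamma=0$ otherwise. Hence the SDP with
  data $(\beta\gamma A,\beta\gamma c)$ always has a finite value, and this
  value is $\val(A,c)$.

  Let $b_1,\dots,b_T$ be the numbers computed after this refinement. For each
  $t>N$ there is a parametric system $\Gamma_t$ of block size at most $d$,
  with parameters among $b_1,\dots,b_{t-1}$, that determines $b_t$ for every
  input. For feasibility tests and finite optimal values this is
  Corollary~\ref{cor:determine}(a) and~(c). For a product $b_ib_j$ take
  $v=b_i$, $x=b_jv$. The remaining gates are single equations.

  The system $\Sigma$ has a matrix variable $U_t\in\sym^2$ for each $t\in[T]$
  and consists of three groups of constraints.
  \begin{enumerate}[(1)]
  \item For $t\le N$ we require $U_t\succeq0$.
  \item For $t>N$ we take the system $\Gamma_t'$ of Lemma~\ref{lem:ray}, with
    $U_t$ as the described matrix and with its own auxiliary variables. In it
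    we replace every product $b_ix$ of a parameter and a variable by a new
    variable $x'$. For each such product we add~\eqref{eq:multiply} with
    $U=U_i$ and a further new variable $x''$.
  \item If the $j$th output is $b_t$, we add~\eqref{eq:multiply} with
    $U=U_t$, $x=1$, $x'=z_j$ and a new variable~$x''$.
  \end{enumerate}
  No parameters remain. Each gate contributes a number of constraints that is
  polynomial in its own size.

  The objective function is nonnegative on the solutions of $\Sigma$. It
  vanishes exactly if $U_i(a_i,-1)\T=0$, that is, $U_i\in\cR(a_i)$, for all
  $i\in[N]$. Consider a solution with this property. We show by induction
  that $U_t\in\cR(b_t)$ for all $t$. If this holds for all indices below $t$,
  then Lemma~\ref{lem:multiply}(a) shows that each new variable $x'$ of
  gate~$t$ equals the product it replaced. So the variables of gate~$t$ solve
  $\Gamma_t'$ with its true parameters, and $U_t\in\cR(b_t)$. The
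  constraints~(3) now give $z=f(a)$.

  It remains to exhibit such a solution. We construct it in the opposite
  order. In~(3), set $(x,x',x'')=(1,b_t,b_t^2)$. Then treat $t=T,T-1,\dots,1$
  in turn. Every constraint~\eqref{eq:multiply} with $U=U_t$ belongs to an
  output or to a later gate. Its triple has therefore already been fixed, and
  it has the form $(x,b_tx,b_t^2x)$. By Lemma~\ref{lem:multiply}(b), we can
  choose $U_t\in\cR(b_t)$ satisfying all these constraints. If $t>N$, we
  extend $U_t$ to a solution of $\Gamma_t'$. This is possible because
  $\Gamma_t'$ describes the whole ray. For each replaced product $b_ix$ of
  gate~$t$ we then set $x'=b_ix$ and $x''=b_i^2x$. At the end all constraints
  hold, and the objective value is $0$.
\end{proof}

\begin{remark}\label{rem:feasibility}
  Instead of minimizing, one can add the equations $U_i(a_i,-1)\T=0$ to
  $\Sigma$. This gives a parametric system $\Sigma(a)$ that determines every
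  coordinate of $f(a)$.
\end{remark}

The assumption $d\ge2$ cannot be dropped, even for the version in
Remark~\ref{rem:feasibility}.

\begin{example}\label{ex:lp}
  Since $b^2=\max\{by\st y=b\}$, the function $a^{2^T}$ is computed by $T$
  linear programs in one variable. Suppose that a parametric system of $r$
  linear inequalities determines it for all $a\in\R$. For each $a$, Cramer's
  rule applied to a minimal face gives a solution whose nonzero coordinates
  are quotients of subdeterminants of order at most $r$. There are only
  finitely many such quotients, so one of them equals $a^{2^T}$ as a rational
  function. Its numerator has degree at most $r$, and hence $r\ge2^T$. With
  block size~2, the proof of Theorem~\ref{thm:main} uses $O(T)$ blocks.
\end{example}

If the set of optimal solutions of~\eqref{eq:single} is bounded at $a$, then
it depends upper semicontinuously on the objective there, and $f$ is
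continuous at $a$. Some degeneracy is thus unavoidable when discrete
information is to be read off for all real inputs. For rational inputs we can
restore the usual regularity assumptions.

\begin{proposition}\label{prop:slater}
  In the situation of Theorem~\ref{thm:main}, let $a$ be rational and
  $f(a)\in\{0,1\}^M$. From the circuit and $a$ one can construct in
  polynomial time a rational SDP of block size at most $d$, with a compact
  feasible set and a Slater point, all of whose optimal solutions have $f(a)$
  as their first $M$ coordinates.
\end{proposition}

\begin{proof}
  A feasible rational LMI has a solution of norm at most $2^{2^p}$, where $p$
  is a fixed polynomial in its size~\cite{PK}. Apply this to $\Sigma(a)$.
  Homogenize $\Sigma(a)$ with a variable $u\ge0$, and restrict all variables
  to $[-1,1]$. As in Lemma~\ref{lem:ray}, every solution has $z=uf(a)$, and
  there is a solution with $u=2^{-2^p}$. Add variables $\zeta_j\in[0,1]$ with
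  \[
    (\zeta_j/2)^{2^p}\le z_j,\qquad \big((1-\zeta_j)/2\big)^{2^p}\le u-z_j .
  \]
  By repeated squaring, each inequality takes $p$ blocks of order~2 and
  auxiliary variables in $[0,1]$. The resulting system $L(x)\succeq0$ is
  feasible, contains bounds on all variables, and forces $\zeta=f(a)$. Now
  minimize $\eta$ subject to $L(x)+\eta\id\succeq0$ and $0\le\eta\le\eta_0$,
  where $\eta_0$ is an integer larger than the operator norm of $L(0)$.
\end{proof}

\section{Irreducible Infeasible Subsystems and Further Consequences}
\label{sec:consequences}

Let $A(y)\succeq0$ have blocks indexed by $[k]$. Its \emph{alternative
spectrahedron} $S$ consists of the block-diagonal matrices $X\succeq0$ with
$A_0\bullet X=-1$ and $A_i\bullet X=0$ for $i\in[m]$. For $I\subseteq[k]$,
let $S_I$ be the face of $S$ on which all blocks outside $I$ vanish.
In~\cite{KPT}, the subsystem indexed by $I$ counts as infeasible if it has no
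solution even after adding $\varepsilon\id$, for some $\varepsilon>0$. By
\cite[Proposition~2.1]{KPT}, this means $S_I\ne\emptyset$. An IIS is a
minimal set $I$ with this property. The question
in~\cite[Section~5]{KPT} has the following answer.

\begin{corollary}\label{cor:iis}
  Fix $m$ and a block structure of block size $d$. There is an SDP of the
  form~\eqref{eq:single}, of polynomial size and block size at most
  $\max\{d,2\}$, such that for all real $A_0,\dots,A_m$ every optimal
  solution indicates whether $S\ne\emptyset$. If so, it contains the
  incidence vector of an IIS $I$ and an extreme point of $S$ whose nonzero
  blocks are exactly those in $I$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:main}, it suffices to give an SDP algorithm. Test
  whether $S\ne\emptyset$, and run the deletion filter of~\cite{CD}: start
  with $I=[k]$, and for $j=1,\dots,k$ remove $j$ from $I$ if
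  $S_{I\setminus\{j\}}\ne\emptyset$. Since $S_I$ is monotone in $I$, the
  result is an IIS. The minimizers of the trace on $S_I$ form a nonempty
  compact face. Minimizing the matrix entries on it one after another leaves
  a single point, which is an extreme point of $S$. By the minimality of $I$,
  none of its blocks in $I$ vanishes.
\end{proof}

The deletion filter uses only monotonicity. Hence a single SDP also yields an
IIS with respect to exact infeasibility, or a minimal infeasible principal
subsystem, the other model mentioned in~\cite{KPT}. For rational data,
Proposition~\ref{prop:slater} applies to the incidence vector in all three
cases.

We turn to complexity. For $2\le d\le\infty$, let $\SDF_d$ be the exact
feasibility problem for rational systems of block size at most $d$. The
results of~\cite{Ram} and~\cite{TV} give many-one reductions of two
particular problems to $\SDF_\infty$. The next statement describes all
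problems that have such a reduction.

\begin{corollary}\label{cor:turing}
  Let $2\le d\le\infty$. For a language $\mathcal{L}\subseteq\{0,1\}^*$, the
  following are equivalent.
  \begin{enumerate}[(a)]
  \item $\mathcal{L}$ is polynomial-time many-one reducible to $\SDF_d$.
  \item $\mathcal{L}$ is polynomial-time Turing reducible to $\SDF_d$.
  \item $\mathcal{L}$ is decided in polynomially many steps by an SDP
    algorithm whose calls have block size at most $d$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Clearly (a) implies (b), and (b) implies (c). Assume~(c). For an input word
  $a$, construct the circuit of Remark~\ref{rem:machines} and the system
  $\Sigma(a)$ of Remark~\ref{rem:feasibility}, and add the equation $z=1$.
  The result is a rational system that is feasible exactly if
  $a\in\mathcal{L}$.
\end{proof}

Note that the algorithm in~(c) may handle algebraic numbers of exponential
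degree and doubly exponential magnitude at unit cost. The reduction in~(a)
runs on an ordinary Turing machine.

Without a bound on the size, we obtain a complete description of the maps
that occur in Theorem~\ref{thm:main}. Related results are known for
continuous maps and general convex programs~\cite{BDN}, and for continuous
piecewise affine maps and linear programs~\cite{HGL}. One cannot simply
appeal to the convex hull of a lifted graph here, since convex semialgebraic
sets need not be projections of spectrahedra~\cite{Sch}.

\begin{corollary}\label{cor:semialgebraic}
  A map $f\colon\R^N\to\R^M$ has a representation as in
  Theorem~\ref{thm:main}, for some block size, if and only if its graph is a
  semialgebraic set defined over $\mathbb{Q}$.
\end{corollary}

\begin{proof}
  Necessity follows from the Tarski--Seidenberg theorem. For sufficiency,
  describe the graph of a coordinate $f_j$ by a quantifier-free formula in
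  integer polynomials $p_i(a,x)$. For each $a$, the number $f_j(a)$ is a root
  of some $p_i(a,\cdot)$ that is not identically zero. Otherwise the formula
  would hold on a neighborhood of $f_j(a)$. By Lemma~\ref{lem:derived}, an
  SDP circuit can list all these roots and select the one that satisfies the
  formula.
\end{proof}

\section{Thresholds of Infeasibility}
\label{sec:thresholds}

We now consider systems that depend on a level $t\in\R$. Let
\[
  F(t,y)\define F_0(t)-\sum_{i=1}^m y_iF_i(t),
\]
where the $F_i$ are symmetric $n\times n$ matrix polynomials of degree at
most $D$ with real coefficients. Call $\lambda\in\R$ a \emph{feasible level}
if some $y$ satisfies $F(t,y)\succeq0$ for all $t\ge\lambda$. The
\emph{threshold} $\theta(F)\in[-\infty,+\infty]$ is the infimum of the
feasible levels. If the spectrahedra $\{y\st F(t,y)\succeq0\}$ increase
with~$t$, then
\[
  \theta(F)=\inf\{\lambda\st F(\lambda,y)\succeq0\text{ for some }y\},
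\]
which is the number that bisection approximates.

The standard example is the \emph{generalized eigenvalue problem}
\[
  \inf\{\lambda\st\lambda B(y)\succeq A(y),\ B(y)\succ0,\ C(y)\succeq0\}
\]
for linear pencils $A$, $B$, $C$. It is the threshold of
$\diag(t\hat B-\hat A,\ \hat B-\id,\ \hat C,\ y_0-1)$, where the hats denote
homogenization with a new variable $y_0$. Diagonal pencils give generalized
linear-fractional programming.

\begin{theorem}\label{thm:threshold}
  An SDP circuit that can be constructed in time polynomial in $n$, $m$ and
  $D$ performs the following task for every $F$. It decides whether
  $\theta(F)$ is $-\infty$, finite or $+\infty$. In the finite case it
  computes $\theta(F)$ exactly, decides whether this level is feasible, and
  if so returns a corresponding $y$. Consequently, all of this is obtained
  from every optimal solution of a single SDP~\eqref{eq:single} of polynomial
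  size.
\end{theorem}

The proof occupies the rest of the section. Its main step is to multiply a
primal and a dual system, each of which bounds the level from one side. After
linearization, the product bounds a ``variance'' of the level. The following
example shows this in the simplest case.

\begin{example}\label{ex:perron}
  Let $K$ be an entrywise positive square matrix with Perron root $\rho$. Let
  $v$ and $w$ be positive vectors, each with coordinate sum~$1$, such that
  $Kv=\rho v$ and $w\T K=\rho w\T$. Consider the following system of block
  size~2 in square matrices $W_0$, $W_1$, $W_2$:
  \begin{gather*}
    W_2-KW_1-W_1K+KW_0K=0,\qquad \sum_{i,j}(W_0)_{ij}=1,\\
    \begin{pmatrix}(W_0)_{ij}&(W_1)_{ij}\\ (W_1)_{ij}&(W_2)_{ij}\end{pmatrix}\succeq0
    \quad\text{for all } i,j .
  \end{gather*}
  It has the solution $W_k=\rho^kvw\T$. For an arbitrary solution,
  multiplying the first equation by $w\T$ from the left and by $v$ from the
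  right gives
  \[
    \sum_{i,j}w_iv_j\,(W_2-2\rho W_1+\rho^2W_0)_{ij}=0 .
  \]
  All terms are nonnegative, so every $2\times2$ block lies in $\cR(\rho)$.
  Hence $\sum_{i,j}(W_1)_{ij}=\rho$.
\end{example}

In general, there are no strictly positive primal and dual solutions like $v$
and $w$, and the threshold need not be attained. We will show that the
product system still yields a short list of candidates, one of which either
is the answer or permits a facial reduction step. It is convenient to work
with cones of pairs of matrices.

\begin{definition}
  A convex cone $\cP\subseteq\sym^r_+\times\sym^r$, $r\ge1$, is
  \emph{admissible} if it contains $\{0\}\times\sym^r_+$ and a pair $(P,Q)$
  with $P\succ0$. For such a cone let
  \begin{align*}
    \lambda(\cP)&\define\inf\{s\st(P,sP)\in\cP\text{ for some }P\succ0\}\in[-\infty,\infty),\\
    \cD&\define\{(Z,W)\in\sym^r\times\sym^r\st Z\bullet Q\ge W\bullet P\text{ for all }(P,Q)\in\cP\}.
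  \end{align*}
  A \emph{primal witness} for $s\in\R$ is a matrix $P$ of trace $1$ with
  $(P,sP)\in\overline{\cP}$. A \emph{dual witness} for $s$ is a matrix $Z$ of
  trace $1$ with $(Z,sZ)\in\cD$. The number $s$ is \emph{critical} if it has
  both.
\end{definition}

Since $\{0\}\times\sym^r_+\subseteq\cP$, the second component of a pair in
$\cP$ or $\overline{\cP}$ may be increased freely, and $Z\succeq0$ holds
throughout $\cD$.

\begin{lemma}\label{lem:witness}
  Let $\cP$ be admissible.
  \begin{enumerate}[(a)]
  \item A number $s$ has a dual witness if and only if $s\le\lambda(\cP)$.
    For $s>\lambda(\cP)$ there is a pair $(P',Q')\in\cP$ with
    $sP'-Q'\succeq\id$.
  \item There is an $\alpha\in[-\infty,\lambda(\cP)]$ such that $s$ has a
    primal witness if and only if $s\ge\alpha$. For $s<\alpha$ there is a
    pair $(Z',W')\in\cD$ with $W'-sZ'\succeq\id$.
  \end{enumerate}
\end{lemma}

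\begin{proof}
  (a) If $s>\lambda(\cP)$, take $(P,s'P)\in\cP$ with $s'<s$ and $P\succ0$. A
  large multiple of this pair is the required $(P',Q')$, and it rules out a
  dual witness. Now let $s\le\lambda(\cP)$, and suppose that $sP-Q\succ0$ for
  some pair in $\cP$. After a small perturbation within $\cP$ we also have
  $P\succ0$. Then $s'P\succeq Q$ for some $s'<s$, so $(P,s'P)\in\cP$, a
  contradiction. Thus the convex cone $\{sP-Q\st(P,Q)\in\cP\}$ misses the
  positive definite matrices. A separating functional, scaled to trace~$1$,
  is a dual witness.

  (b) The set of numbers with a primal witness is closed by compactness. It
  is closed upwards, and it contains every $s>\lambda(\cP)$. This
  gives~$\alpha$. For $s<\alpha$, the compact convex set
  $\{(P,sP)\st P\succeq0,\ \tr P=1\}$ is disjoint from $\overline{\cP}$. So
  some functional $(P,Q)\mapsto Z'\bullet Q-W'\bullet P$ is nonnegative on
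  $\overline{\cP}$ and negative on this set. This means $(Z',W')\in\cD$ and
  $W'-sZ'\succ0$, and it remains to scale.
\end{proof}

The critical numbers are thus the real numbers between $\alpha$ and
$\lambda(\cP)$. This interval resembles the range between the extreme
expansion rates of a von Neumann economy, see~\cite{KMT}. The next
proposition finds a point in it, however short it is. The proof borrows two
devices from polynomial optimization: linearized Kronecker products of
LMIs~\cite{Ans}, and the extraction of points as eigenvalues from moment
matrices~\cite{HL}.

\begin{proposition}\label{prop:critical}
  Given a homogeneous system describing an admissible cone $\cP$, an SDP
  algorithm can, in polynomially many steps, either find a critical number or
  conclude that $\lambda(\cP)=-\infty$.
\end{proposition}

\begin{proof}
  By Proposition~\ref{prop:dual}, we can write down homogeneous LMIs
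  $G(p)\succeq0$ and $H(q)\succeq0$ of polynomial size that describe
  $\overline{\cP}=\cP^{**}$ and $\cD$. Here $p$ consists of $P$, $Q$ and
  auxiliary variables, and $q$ consists of $Z$, $W$ and auxiliary variables.
  We look for a linear functional $\ell$ on the space of bilinear forms in
  $(p,q)$, which we apply to matrices entrywise. Put
  \[
    M_0\define\ell(P\otimes Z),\qquad M_1\define\ell(Q\otimes Z),\qquad
    M_2\define\ell(Q\otimes W),
  \]
  and require
  \begin{equation}\label{eq:product}
    \ell\big(G(p)\otimes H(q)\big)\succeq0,\quad
    \ell(P\otimes W)=M_1,\quad \tr M_0=1,\quad
    \begin{pmatrix}M_0&M_1\\ M_1&M_2\end{pmatrix}\succeq0 .
  \end{equation}
  This is a system of polynomial size in the unknowns $\ell(p_iq_j)$.

  Assume that $\lambda(\cP)$ is finite. By Lemma~\ref{lem:witness}, there is
  a critical number $s$, with witnesses $P$ and $Z$. Evaluation at solutions
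  $p$ and $q$ that extend $(P,sP)$ and $(Z,sZ)$ satisfies~\eqref{eq:product},
  with $M_k=s^kP\otimes Z$. So~\eqref{eq:product} is feasible.

  Let $\ell$ be any solution, and write $M_0=RR\T$ with $R$ of full column
  rank. The last condition in~\eqref{eq:product} implies that the range of
  $M_1$ lies in that of $M_0$, and that $M_2\succeq M_1M_0^+M_1$. Hence there
  is a symmetric matrix $K$ with
  \begin{equation}\label{eq:K}
    M_0=RR\T,\qquad M_1=RKR\T,\qquad M_2\succeq RK^2R\T .
  \end{equation}
  We claim that some eigenvalue of $K$ is critical.

  First, $\ell(gh)\ge0$ whenever the linear form $g$ is nonnegative on
  $\overline{\cP}$ and the linear form $h$ is nonnegative on $\cD$. Indeed,
  by the bipolar theorem, $g$ is a limit of forms $X\bullet G(p)$ and $h$ is
  a limit of forms $Y\bullet H(q)$, with $X,Y\succeq0$. For these forms,
  \[
    \ell\big((X\bullet G(p))(Y\bullet H(q))\big)
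    =(X\otimes Y)\bullet\ell\big(G(p)\otimes H(q)\big)\ge0 .
  \]
  Expanding $gh$ in terms of $g-\tr P$, $\tr P$, $h-\tr Z$ and $\tr Z$, and
  using $\tr M_0=1$, we obtain
  \begin{equation}\label{eq:one}
    \ell(gh)\ge1\quad\text{if } g\ge\tr P \text{ on }\overline{\cP}
    \text{ and } h\ge\tr Z\text{ on }\cD .
  \end{equation}

  Let $s_+>\lambda(\cP)$, and take $(P',Q')$ from Lemma~\ref{lem:witness}(a).
  On $\cD$ we have
  \[
    h\define P'\bullet(s_+Z-W)\ \ge\ Z\bullet(s_+P'-Q')\ \ge\ \tr Z .
  \]
  Suppose that $\alpha$ is finite. Let $s_-<\alpha$, and take $(Z',W')$ from
  Lemma~\ref{lem:witness}(b). On $\overline{\cP}$ we have
  \[
    g\define Z'\bullet(Q-s_-P)\ \ge\ (W'-s_-Z')\bullet P\ \ge\ \tr P .
  \]
  Now \eqref{eq:one} reads
  \[
    (Z'\otimes P')\bullet\big(M_2-(s_-+s_+)M_1+s_-s_+M_0\big)\le-1 .
  \]
  Since $Z'\otimes P'\succeq0$, the second factor is not psd. By~\eqref{eq:K},
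  this factor dominates $R(K-s_-\id)(K-s_+\id)R\T$. So
  $(K-s_-\id)(K-s_+\id)$ is not psd, and $K$ has an eigenvalue in
  $(s_-,s_+)$. The matrix $K$ does not depend on $s_-$ and $s_+$, and its
  spectrum is finite. Letting $s_-\to\alpha$ and $s_+\to\lambda(\cP)$ shows
  that an eigenvalue lies in $[\alpha,\lambda(\cP)]$.

  If $\alpha=-\infty$, take $g=\tr P$ instead. Then~\eqref{eq:one} reads
  $(\id\otimes P')\bullet(s_+M_0-M_1)\ge1$. So $K$ has an eigenvalue below
  every $s_+>\lambda(\cP)$, and its smallest eigenvalue is critical. This
  proves the claim.

  The algorithm solves~\eqref{eq:product}, computes $K$ and its eigenvalues
  by Lemma~\ref{lem:derived}, and tests each eigenvalue for a primal and a
  dual witness. If~\eqref{eq:product} is infeasible or no eigenvalue passes,
  then $\lambda(\cP)=-\infty$.
\end{proof}

\begin{proposition}\label{prop:lambda}
  Given a homogeneous system describing an admissible cone $\cP$, an SDP
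  algorithm computes $\lambda(\cP)$ in polynomially many steps.
\end{proposition}

\begin{proof}
  For a matrix $R$ with $r$ rows and full column rank, the cone
  \[
    \cP_R\define\{(R\T PR,\ R\T QR)\st(P,Q)\in\cP\}
  \]
  is admissible and satisfies $\lambda(\cP_R)\le\lambda(\cP)$. Start with
  $R=\id$ and repeat the following round. Apply
  Proposition~\ref{prop:critical} to $\cP_R$, and stop if it finds no
  critical number. Otherwise record the critical number $s$ and compute a
  primal witness $P$ for it. Stop if $P$ is nonsingular. If not, replace $R$
  by $RJ$, where the columns of $J$ are a basis of $\ker P$.

  As $P\ne0$, there are at most $r$ rounds. Each $\cP_R$ is described
  directly in terms of the given system, so the sizes do not accumulate.
  Every recorded number is at most $\lambda\define\lambda(\cP)$. In
  particular, nothing is recorded if $\lambda=-\infty$.

  Let $\lambda$ be finite, and consider a round with
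  $\lambda(\cP_R)=\lambda$, such as the first one. It records some~$s$.
  Suppose that $s<\lambda$, and let $Z$ be a dual witness for $\lambda$ with
  respect to $\cP_R$. Then $s\,Z\bullet P\ge\lambda\,Z\bullet P$, which
  forces $Z\bullet P=0$. So $P$ is singular and $Z=J\tilde ZJ\T$ for a
  nonzero $\tilde Z\succeq0$. A positive multiple of $\tilde Z$ is a dual
  witness for $\lambda$ with respect to $\cP_{RJ}$. Hence
  $\lambda(\cP_{RJ})=\lambda$. The process therefore cannot end before it
  records $\lambda$, and $\lambda$ is the largest recorded number.
\end{proof}

The definition of $\lambda(\cP)$ involves only positive definite matrices
$P$. A second facial reduction removes this restriction.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
  Let $\hat F(t,y_0,y)\define y_0F_0(t)-\sum_iy_iF_i(t)$, and let $V(t)$ be
  the $(D+1)n\times n$ matrix obtained by stacking $\id,t\id,\dots,t^D\id$.
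  Put $r\define1+(D+1)n$. Let $\cP\subseteq\sym^r_+\times\sym^r$ consist of
  the pairs $(P,Q)$ for which there are $y_0$, $y$, a scalar $\eta$ and
  symmetric matrices $X_0$, $X_1$ with
  \[
    P=\diag(y_0,X_1)\succeq0,\qquad Q\succeq\diag(\eta,X_0),\qquad
    \hat F(t,y_0,y)=V(t)\T(tX_1-X_0)V(t).
  \]
  The last equation is an identity of polynomials in $t$. This is a
  homogeneous system of polynomial size, and $\cP$ contains
  $\{0\}\times\sym^r_+$. We claim that
  \begin{equation}\label{eq:level}
    \lambda\text{ is a feasible level}\iff
    (P,\lambda P)\in\cP\text{ for some }P\text{ with }P_{11}>0 .
  \end{equation}
  Given such a $P$, we have $tX_1-X_0\succeq0$ for $t\ge\lambda$, so
  $F(t,y/y_0)\succeq0$ for these $t$. Conversely, let $F(t,y)\succeq0$ for
  $t\ge\lambda$. A univariate real symmetric matrix polynomial of degree at
  most $2D$ that is psd on $\R$ has the form $Y(u)\T Y(u)$ for a rectangular
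  real matrix polynomial $Y$ of degree at most $D$, see~\cite{CLR}. Apply
  this to $F(\lambda+u^2,y)$, and write $Y(u)=Y_0(u^2)+uY_1(u^2)$. Comparing
  even parts gives
  \[
    F(t,y)=Y_0(t-\lambda)\T Y_0(t-\lambda)+(t-\lambda)\,Y_1(t-\lambda)\T Y_1(t-\lambda).
  \]
  Thus $F(t,y)=V(t)\T\big(X+(t-\lambda)X_1\big)V(t)$ with $X,X_1\succeq0$.
  The choice $y_0=1$, $\eta=\lambda$, $X_0=\lambda X_1-X$
  proves~\eqref{eq:level}.

  For a matrix $R$ with $r$ rows and full column rank, let
  \[
    \cP^R\define\{(P,Q)\st(RPR\T,\ RQR\T)\in\cP\}.
  \]
  Start with $R=\id$. As long as the first row of $R$ has a nonzero entry,
  compute a pair $(P,Q)\in\cP^R$ in which $P$ has maximal rank. This takes at
  most $r+1$ feasibility problems: beginning with the zero pair, keep adding
  a pair whose first component has trace~$1$ on the kernel of the
  current~$P$. Then distinguish two cases.
  \begin{enumerate}[(1)]
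  \item If $P$ is singular, let the columns of $J$ be a basis of the range of
    $P$.
  \item Otherwise $\cP^R$ is admissible. Compute and record
    $s=\lambda(\cP^R)$ by Proposition~\ref{prop:lambda}. If $s=-\infty$,
    stop. If not, compute a dual witness $Z$ for $s$, and let the columns of
    $J$ be a basis of $\ker Z$.
  \end{enumerate}
  Replace $R$ by $RJ$. The number of columns decreases, possibly to zero, so
  there are at most $r$ rounds.

  If $P\succ0$ and the first row of $R$ is nonzero, then $(RPR\T)_{11}>0$.
  By~\eqref{eq:level}, every recorded value therefore satisfies
  $\theta(F)\le s<\infty$. In particular, nothing is recorded if
  $\theta(F)=+\infty$. Let $\theta(F)<\infty$, and consider the following
  property of $R$.
  \begin{quote}
    $(*)$\quad There is a $\tau>\theta(F)$ such that, for
    $\theta(F)<\lambda<\tau$, every $\hat P$ with
    $(\hat P,\lambda\hat P)\in\cP$ has the form $\hat P=R\tilde PR\T$.
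  \end{quote}
  It holds for $R=\id$. Since all $\lambda>\theta(F)$ are feasible levels,
  $(*)$ and~\eqref{eq:level} imply that the first row of $R$ is nonzero. Note
  that $(\tilde P,\lambda\tilde P)\in\cP^R$ in the situation of~$(*)$.
  Case~(1) preserves $(*)$, because maximality of the rank puts the range of
  $\tilde P$ inside that of $P$. Case~(2) preserves $(*)$ if $s>\theta(F)$.
  Indeed, for $\theta(F)<\lambda<\min\{\tau,s\}$ we have
  $\lambda\,Z\bullet\tilde P\ge s\,Z\bullet\tilde P$, so the range of
  $\tilde P$ lies in $\ker Z$. Hence the process cannot end before it records
  $\theta(F)$.

  Thus $\theta(F)$ is the smallest recorded value, or $+\infty$ if there is
  none. If it is finite, the system $(P,\theta(F)P)\in\cP$, $P_{11}=1$
  decides whether this level is feasible and provides $y$. This is an SDP
  algorithm with polynomially many steps. Remark~\ref{rem:machines} and
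  Theorem~\ref{thm:main} complete the proof.
\end{proof}

In particular, thresholds may be used as additional gates in
Theorem~\ref{thm:main} and in Corollary~\ref{cor:turing}, provided the block
size is not restricted. For example, comparing the optimal values of two
rational generalized eigenvalue problems is many-one reducible to
$\SDF_\infty$.

\section{Perspectives and Open Problems}
\label{sec:perspectives}

The programs constructed above are not meant for numerical use. Their
solutions can involve doubly exponential scales. Even in
Proposition~\ref{prop:slater}, a point with nearly optimal objective value
need not be close to an optimal solution. It would be useful to know which
well-conditioned sequences of SDPs can be merged into a well-conditioned one.
Small formulations like the one in Example~\ref{ex:perron} are a natural
starting point.

Theorem~\ref{thm:main} also bears on a possible semidefinite version of
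Tardos' theorem~\cite{Tar}, by which the arithmetic cost of a linear program
can be bounded in terms of its constraint matrix alone. Suppose one could
decide whether an integer system $\Sigma$ has a solution with $c\T x\le0$,
for arbitrary real $c$, with a number of arithmetic operations and
comparisons polynomial in the size of $\Sigma$. Applying the theorem to
$\varphi$ and adding the equation $z=1$ would then decide the feasibility of
all real LMIs in polynomially many operations. For SDPs, this special case is
therefore as hard as the general one.

We do not know whether $\SDF_\infty$ reduces to $\SDF_d$ for some fixed $d$.
The known obstructions to representing large psd cones by small
blocks~\cite{Faw,Ave} do not exclude this, and by Corollary~\ref{cor:turing}
an adaptive real-number reduction would suffice. A related question is
whether Theorem~\ref{thm:threshold} holds without the increase in block size
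caused by the Gram matrices and Kronecker products.

Finally, Corollary~\ref{cor:iis} concerns minimality with respect to
inclusion. Finding an IIS of minimum cardinality is NP-hard~\cite{APT}, so
the analogous statement for that problem would make semidefinite feasibility
NP-hard.

\section{Conclusions}

Up to a polynomial change in size, one exact SDP computes whatever an
adaptive sequence of SDPs computes, including the case in which solutions
become coefficients. Blocks of size~2, which destroy the vertex description
of IISs, are also exactly what is needed for this closure property. Together
with a product of primal and dual systems, it removes the need for bisection
in quasiconvex problems given by nested LMIs that are polynomial in the
level.

\end{document}
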